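\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[a4paper,left=2.2cm,right=2.2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Sl}{\mathscr{S}}
\newcommand{\GG}{\mathscr{G}}
\newcommand{\DK}{\mathcal{D}\mathscr{K}}
\newcommand{\W}{\mathrm{W}_2}
\newcommand{\ds}{\mathsf{d}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dive}{div}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
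\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title{A Short Proof of a Corrected Gradient Flow Theorem\\ for Multi-Headed Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Massucco, Del Grande, Carioni, Brune and Sch\"onlieb state that the mean-field equation of a multi-headed transformer with depth-dependent weights is a weighted Wasserstein gradient flow of an interaction energy, both as a limit of minimizing movements and as a curve of maximal slope. In this generality the statement is false: softmax heads with constant symmetric weights can increase the energy, and can even produce periodic orbits. We identify the equation that the gradient flow does solve and give a short proof of both characterizations for it, under the same hypotheses and with an error estimate for the scheme. The proof completes a square and compares each discrete step with the exact flow. The two equations differ by a covariance over the heads, and the original statement holds exactly when this covariance vanishes. Our proof therefore covers every model in which that statement is true. Finally, we recover the original equation for arbitrary heads from a scheme that minimizes one head at a time.
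\end{abstract}

\textbf{AMS subject classifications (MSC2020):} 49Q22, 35Q49, 68T07.

\section{Introduction}

When the depth of a transformer is treated as a time variable, its tokens become interacting particles and their distribution solves a continuity equation \cite{sander,geshkovski}. For one softmax head with constant symmetric weights, Geshkovski, Letrouit, Polyanskiy and Rigollet \cite{geshkovski} observed that this equation is a gradient flow, provided the softmax denominator is moved into the metric. Burger, Kabri, Korolev, Roith and Weigand \cite{burger} made this rigorous in terms of curves of maximal slope. Massucco, Del Grande, Carioni, Brune and Sch\"onlieb \cite{source} then proposed an extension to many heads with time-dependent weights. Their model, energy and geometry are the ones studied here.

Other recent works mark the limits of the gradient picture. For finitely many tokens and several heads, Pendharkar \cite{pendharkar} proves that the energy is monotone when the heads are unnormalized or share one denominator. For a single head with non-symmetric matrices, Mireles James \cite{james} and Lin and Chang \cite{lin} construct periodic and rotating states, which rule out a gradient structure. The setting of \cite{source} lies between these cases: every head is symmetric, but each has its own denominator.

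Our aim is a simple proof of the main theorem of \cite{source}. \emph{That theorem cannot be proved at its stated strength, because it is false.} We prove a corrected theorem under the same hypotheses, and show that it reduces to the original one in every model where the latter holds.

\subsection{Mathematical framework and main results}

Tokens are described by a probability measure $\mu$ on $\Sp:=\Sp^{d-1}$, $d\ge2$, and the heads at depth $t$ by a probability measure $\Theta_t$ on $\R^\alpha$. Throughout, $\nabla$ is the tangential gradient on $\Sp$. An interaction kernel $\K(x,y,\theta)$ and a normalization kernel $\M(x,y,\theta)>0$ give each head a force and a mobility,
\[
\DK[\mu](x,\theta):=\int\nabla_x\K(x,y,\theta)\dd\mu(y),\qquad m_\mu(x,\theta):=\int\M(x,y,\theta)\dd\mu(y).
\]
The \emph{Transformer PDE} is
\begin{equation}\label{eq:T}
\partial_t\mu_t+\dive(\mu_t\A_t[\mu_t])=0,\qquad \A_t[\mu](x):=-\int\frac{\DK[\mu](x,\theta)}{m_\mu(x,\theta)}\dd\Theta_t(\theta).\tag{T}
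\end{equation}
Softmax attention with score matrix $D(\theta)$ and value matrix $\mp D(\theta)$ corresponds to $\M=e^{\langle x,D(\theta)y\rangle}$ and $\K=\pm\M$. The energy and its first variation are
\[
\E(\mu,t):=\frac12\int\Phi_t[\mu]\dd\mu,\qquad \Phi_t[\mu](x):=\iint\K(x,y,\theta)\dd\mu(y)\dd\Theta_t(\theta).
\]
Velocities are measured with the effective mobility introduced in \cite{source},
\[
b_t[\mu](x):=\Bigl(\int\frac{\dd\Theta_t(\theta)}{m_\mu(x,\theta)}\Bigr)^{-1},\qquad \|v\|_{\mu,t}^2:=\int b_t[\mu]\,|v|^2\dd\mu .
\]
We put $\GG_t(\mu):=\|\A_t[\mu]\|_{\mu,t}$ and, for a curve $(\mu_t)$,
\[
\Delta_s^r(\mu):=\E(\mu_r,r)-\E(\mu_s,s)-\int_s^r\partial_t\E(\mu_t,t)\dd t .
\]
The gradient flow characterization of \cite{source} consists of two statements.
\begin{enumerate}[label=(\Roman*)]
\item\label{I} \cite[Theorem 4.7]{source} For every initial datum, the limits of the minimizing movement scheme for $\E$ solve \eqref{eq:T}.
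\item\label{II} \cite[Theorem 4.13]{source} Every solution of $\partial_t\mu+\dive(\mu v)=0$ on an interval $[s,r]$ satisfies
\begin{equation}\label{eq:claim}
\Delta_s^r(\mu)+\frac12\int_s^r\bigl(\|v_t\|_{\mu_t,t}^2+\GG_t^2(\mu_t)\bigr)\dd t\ge0,
\end{equation}
with equality exactly when $v_t=\A_t[\mu_t]$. Accordingly, the curves of maximal slope are the solutions of \eqref{eq:T}.
\end{enumerate}
We have phrased the equality case in terms of $v$, because $\mu$ does not determine $v$.

The direction of steepest descent of $\E$ for the norm $\|\cdot\|_{\mu,t}$ is, however, not $\A_t[\mu]$. It gives the equation
\begin{equation}\label{eq:G}
\partial_t\mu_t+\dive(\mu_t\,\UU_t[\mu_t])=0,\qquad \UU_t[\mu]:=-\frac{\nabla\Phi_t[\mu]}{b_t[\mu]},\tag{G}
\end{equation}
with slope $\Sl_t(\mu):=\|\UU_t[\mu]\|_{\mu,t}$. The field $\A$ is an average of products and $\UU$ is the product of the averages, so they differ by a covariance:
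\begin{equation}\label{eq:cov}
\CC_t[\mu]:=\UU_t[\mu]-\A_t[\mu]=\int\frac{\DK[\mu]}{m_\mu}\dd\Theta_t-\int\frac{1}{m_\mu}\dd\Theta_t\int\DK[\mu]\dd\Theta_t .
\end{equation}
Our main result (Theorems \ref{thm:slope} and \ref{thm:jko}) is that \ref{I} and \ref{II} are true with $(\UU,\Sl)$ in place of $(\A,\GG)$.

The idea is as follows. After this replacement, the left-hand side of \eqref{eq:claim} equals $\frac12\int\|v-\UU\|^2$. A minimizing movement step minimizes almost the same quantity, and the exact flow is a competitor for which it vanishes. Hence the discrete solution nearly solves \eqref{eq:G}, and Gr\"onwall's lemma finishes the proof.

This is also simpler than the earlier arguments in the cases where they apply. The single-head proof in \cite[Section 2]{burger} uses a representation of absolutely continuous curves by optimal velocity fields, and a chain rule obtained by mollification in time. The argument of \cite{source} adds a time-dependent version of that representation, a degenerate metric on $\Sp\times\R^\alpha$, compactness of the discrete solutions and the flow interchange method of \cite{mms}. We need none of these.

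Our tools are classical. Completing the square is De Giorgi's energy--dissipation principle \cite{ags}, used for one head in \cite[Lemma 2.7]{burger}. Estimating a kinetic energy by a quadratic functional of test functions is familiar from \cite{dawson}, and the stability estimate is Dobrushin's coupling argument \cite{dobrushin}. The dynamic form of a step of the scheme of \cite{jko} is used in numerical work such as \cite{bcl,ccww}, and error bounds through residuals appear in \cite{nsv}.

\subsection{Summary of contributions and plan of the paper}

Sections \ref{sec:model} and \ref{sec:geometry} set up the two equations and the geometry. The results are then the following.
\begin{itemize}
\item \textbf{Gradient flow characterization.} The curves of maximal slope are the solutions of \eqref{eq:G}, and the minimizing movements converge to them with an explicit error bound (Section \ref{sec:main}).
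\item \textbf{Exact range of the original theorem.} Each of \ref{I} and \ref{II} is equivalent to $\CC\equiv0$. Both fail for explicit softmax heads (Sections \ref{sec:range} and \ref{sec:counter}).
\item \textbf{A variational scheme for the Transformer PDE.} Averaging single-head steps yields \eqref{eq:T}, with no condition on $\CC$ (Section \ref{sec:headwise}).
\end{itemize}

\section{The Transformer PDE and the Gradient Flow Equation}\label{sec:model}

\subsection{Assumptions and notation}

We keep the hypotheses of \cite{source}.
\begin{enumerate}[label=(\textbf{K\arabic*}),leftmargin=3.5em]
\item\label{K1} $\K(x,y,\cdot)$ vanishes outside a compact subset of $\R^\alpha$.
\item\label{K2} $\K$ is of class $C^{1,1}$ in $(x,y)$ and of class $C^2$ in $\theta$.
\item\label{K3} $\K(x,y,\theta)=\K(y,x,\theta)$.
\item[(\textbf{M})] $\M$ has the regularity \ref{K2}, and $0<c\le\M\le\bar c$.
\end{enumerate}
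The compact set and the norms are understood to be uniform in the remaining variables. This is how they are used in \cite{source}, for instance in the proofs of Theorems 3.11 and 5.1 there. The weights $(\Theta_t)_{t\in[0,T]}$ are a narrowly continuous distributional solution of
\begin{equation}\label{eq:FP}
\partial_t\Theta_t+\dive_\theta(f\Theta_t)=\tfrac12\dive_\theta\dive_\theta(gg^\top\Theta_t),\qquad f\in L^1(0,T;L^\infty_{\rm loc}),\quad g\in L^2(0,T;L^\infty_{\rm loc}).
\end{equation}
Constant weights correspond to $f=g=0$. The letter $C$ denotes constants that depend only on $\K$, $\M$ and $T$, and never on the weights.

Let $\PP$ be the compact space of probability measures on $\Sp$, with the quadratic Wasserstein distance $\W$ of the geodesic metric. We write $(\rho,v)\in\CE(s,r)$ if $\rho:[s,r]\to\PP$ is absolutely continuous, $v$ is a Borel tangent field with $\int_s^r\!\int|v_t|\dd\rho_t\dd t<\infty$, and for each $\psi\in C^1(\Sp)$
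\begin{equation}\label{eq:CE}
\frac{\mathrm d}{\mathrm dt}\int\psi\dd\rho_t=\int\langle\nabla\psi,v_t\rangle\dd\rho_t\qquad\text{for a.e. }t.
\end{equation}
This is the continuity equation in the sense of distributions, and it defines the solutions of \eqref{eq:T} and \eqref{eq:G}. We use three standard facts, none of which involves an energy or a mobility.
\begin{enumerate}[label=(F\arabic*),leftmargin=3.5em]
\item\label{F1} \emph{Benamou--Brenier formula} \cite{bb,guide}. $\W^2(\mu,\nu)$ is the infimum of $\int_0^1\|v_t\|_{L^2(\rho_t)}^2\dd t$ over all $(\rho,v)\in\CE(0,1)$ joining $\mu$ to $\nu$.
\item\label{F2} \emph{Superposition principle} \cite[Theorem 8.2.1]{ags}, applied in $\R^d\supset\Sp$. If $(\rho,v)\in\CE(s,r)$ and $\int_s^r\|v_t\|^2_{L^2(\rho_t)}\dd t<\infty$, there is a random absolutely continuous path $X$ such that $X_t$ has law $\rho_t$ for all $t$, and $\dot X_t=v_t(X_t)$ for a.e.\ $t$.
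\item\label{F3} \emph{Metric derivative} \cite[Theorem 1.1.2]{ags}. If $\gamma$ is absolutely continuous for a distance $\ds$, then $\lim_{h\to0}\ds(\gamma_t,\gamma_{t+h})/|h|$ exists and is finite for a.e.\ $t$.
\end{enumerate}

\begin{lemma}\label{lem:coef}
The quantities $\Phi,\nabla\Phi,b,\UU,\A,\E,\Sl^2,\GG^2$ are bounded by $C$ and $C$-Lipschitz in $(x,\mu)$. They are jointly continuous in $(x,\mu,\Theta_t)$, for the narrow topology on the weights, and $c\le b\le\bar c$. Moreover, there is $a\in L^1(0,T)$ with
\begin{equation}\label{eq:Etime}
|\E(\mu,r)-\E(\mu,s)|\le\int_s^ra(t)\dd t\qquad\text{for all }\mu\in\PP,\ s\le r.
\end{equation}
\end{lemma}

\begin{proof}
The functions $\K,\nabla_x\K,\M$ are bounded and Lipschitz in $(x,y)$, uniformly in $\theta$. They are also continuous in $\theta$; for $\nabla_x\K$ this holds because it is a uniform limit of difference quotients of $\K$. Since $|\int\psi\dd(\mu-\nu)|\le\mathrm{Lip}(\psi)\W(\mu,\nu)$, integration against $\mu$ gives bounded Lipschitz functions of $(x,\mu)$. Products, reciprocals of functions bounded away from zero, and averages in $\theta$ preserve this property. For fixed $(x,\mu)$ the averages are narrowly continuous in $\Theta_t$, and joint continuity follows from the Lipschitz bounds. To obtain \eqref{eq:Etime}, test \eqref{eq:FP} with $\K(x,y,\cdot)\in C_c^2(\R^\alpha)$ and integrate against $\mu\otimes\mu$.
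\end{proof}

By compactness of $[0,T]\times\PP\times\Sp$, the modulus
\[
\omega(h):=\sup_{|t-s|\le h}\ \sup_{\mu\in\PP}\Bigl(\|b_t[\mu]-b_s[\mu]\|_\infty+\|\UU_t[\mu]-\UU_s[\mu]\|_\infty\Bigr)
\]
tends to $0$ with $h$.

\subsection{Well-posedness and stability}

\begin{lemma}\label{lem:stab}
Let $V$ be $\UU$ or $\A$, and let $s\in[0,T]$, $\nu\in\PP$. There is a unique curve $\sigma$ with $(\sigma,V[\sigma])\in\CE(0,T)$ and $\sigma_s=\nu$, and it is $C$-Lipschitz. Every $(\rho,v)\in\CE(0,T)$ with $\int_0^T\|v_t\|_{L^2(\rho_t)}^2\dd t<\infty$ satisfies
\begin{equation}\label{eq:stab}
\sup_t\W(\rho_t,\sigma_t)\le C\Bigl(\W(\rho_s,\sigma_s)+\int_0^T\|v_t-V_t[\rho_t]\|_{L^2(\rho_t)}\dd t\Bigr).
\end{equation}
The same holds on shorter intervals, with the same constant.
\end{lemma}

\begin{proof}
We consider $t\ge s$, the other case being symmetric. For $\eta\in C([s,T];\PP)$ let $Y^\eta_t$ be the flow on $\Sp$ of the Lipschitz field $V_t[\eta_t]$, with $Y_s^\eta=\mathrm{id}$. Gr\"onwall's lemma gives $\|Y_t^\eta-Y_t^{\eta'}\|_\infty\le C\int_s^t\W(\eta_q,\eta'_q)\dd q$. So a high iterate of $\eta\mapsto((Y_t^\eta)_\#\nu)_t$ is a contraction, and its fixed point $\sigma$ is a $C$-Lipschitz solution.

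Let $X$ represent $(\rho,v)$ as in \ref{F2}. Let $Z$ have law $\nu$ and be optimally coupled with $X_s$, and set $e(t):=(\mathbb E|X_t-Y^\sigma_t(Z)|^2)^{1/2}$. Then $\W(\rho_t,\sigma_t)\le\frac\pi2e(t)$. Subtracting the two differential equations and using Minkowski's inequality, we find
\[
e(t)\le\W(\rho_s,\sigma_s)+\int_s^t\|v_q-V_q[\rho_q]\|_{L^2(\rho_q)}\dd q+C\int_s^te(q)\dd q .
\]
Gr\"onwall's lemma gives \eqref{eq:stab}, and hence uniqueness.
\end{proof}

\section{Time-dependent Weighted Wasserstein Geometry}\label{sec:geometry}

\subsection{Weighted Wasserstein distance}

In \cite{source} each head is assigned a velocity $w(x,\theta)$ at cost $m_\mu|w|^2$, and the tokens move with the mean $v=\int w\dd\Theta_t$. By Cauchy--Schwarz, $\int m_\mu|w|^2\dd\Theta_t\ge b_t[\mu]|v|^2$, with equality for $w=b_t[\mu]v/m_\mu$. The weighted distance $\ds_t$ associated with $\Theta_t$ is thus given by
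\begin{equation}\label{eq:dist}
\frac{\ds_t^2(\mu,\nu)}{h}=\inf\Bigl\{\int_0^h\|v_s\|_{\rho_s,t}^2\dd s:\ (\rho,v)\in\CE(0,h),\ \rho_0=\mu,\ \rho_h=\nu\Bigr\}.
\end{equation}
By rescaling time, $\ds_t$ does not depend on $h>0$. Reversing paths gives symmetry. Concatenating them gives $\ds_t^2(\mu,\eta)\le\ds_t^2(\mu,\nu)/\lambda+\ds_t^2(\nu,\eta)/(1-\lambda)$ for $0<\lambda<1$, and optimizing in $\lambda$ yields the triangle inequality. Comparing integrands and using \ref{F1},
\begin{equation}\label{eq:equiv}
c\,\W^2\le\ds_t^2\le\bar c\,\W^2,\qquad \ds_t^2\le\bigl(1+\omega(|t-s|)/c\bigr)\,\ds_s^2 .
\end{equation}

\begin{remark}[Dependence on time]
Definition 3.5 of \cite{source} lets the weights run through all of $[0,T]$ along the connecting path. The proof of Lemma 3.8 there localizes this to short time windows, and identifies the metric derivative with that of the frozen distance $\ds_t$. Some localization is necessary. Indeed, for $\Theta_t=\delta_{\theta_t}$ and $\M=\M(\theta)$, the global version is a constant multiple of $\W$ and cannot produce the varying factor $1/\M(\theta_t)$ in \eqref{eq:T}. We use $\ds_t$, and treat time windows in Remark \ref{rem:window}. The counterexamples of Section \ref{sec:counter} do not depend on this choice.
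\end{remark}

\subsection{Time-dependent gradient flows}

For an absolutely continuous curve $\mu$ in $\PP$ we set
\[
|\dot\mu|(t):=\lim_{h\to0}\frac{\ds_t(\mu_t,\mu_{t+h})}{|h|}.
\]
The limit exists and is finite for a.e.\ $t$: apply \ref{F3} to $\ds_q$ for each rational $q$, and let $q\to t$ using \eqref{eq:equiv}. As in \cite{source}, the next notions follow \cite{ags,rms,ferreira}.

\begin{defi}
The slope $\Sl$ is a \emph{strong upper gradient} if $|\Delta_s^r(\mu)|\le\int_s^r\Sl_t(\mu_t)|\dot\mu|(t)\dd t$ for all absolutely continuous $\mu$ and all $s\le r$. An absolutely continuous curve $\mu$ is a \emph{curve of maximal slope} if
\begin{equation}\label{eq:EDI}
\Delta_s^r(\mu)+\frac12\int_s^r\bigl(|\dot\mu|^2(t)+\Sl_t^2(\mu_t)\bigr)\dd t\le0\qquad\text{for all }0\le s\le r\le T.
\end{equation}
\end{defi}

\begin{defi}
Let $\tau=\{0=t_0<\dots<t_N=T\}$, $\tau_k:=t_k-t_{k-1}$ and $|\tau|:=\max_k\tau_k$. The \emph{minimizing movement scheme} from $u^0\in\PP$ is
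\begin{equation}\label{eq:JKO}
u^k\in\operatorname*{argmin}_{\mu\in\PP}\Bigl\{\E(\mu,t_k)+\frac{\ds_{t_k}^2(u^{k-1},\mu)}{2\tau_k}\Bigr\}.
\end{equation}
We set $u_\tau(0):=u^0$ and $u_\tau(t):=u^k$ on $(t_{k-1},t_k]$.
\end{defi}

Minimizers exist, since the functional is continuous on the compact space $\PP$.

\subsection{The chain rule}

We differentiate a curve only against test functions. This is why no optimal velocity field has to be constructed.

\begin{lemma}\label{lem:chain}
Let $\mu$ be an absolutely continuous curve in $\PP$. Then $t\mapsto\E(\mu_t,t)$ is absolutely continuous. For a.e.\ $t$, the derivative $\ell_t(\psi):=\frac{\mathrm d}{\mathrm dt}\int\psi\dd\mu_t$ exists for all $\psi\in C^1(\Sp)$ simultaneously, and
\begin{align}
\frac{\mathrm d}{\mathrm dt}\E(\mu_t,t)&=\partial_t\E(\mu_t,t)+\ell_t(\Phi_t[\mu_t]),\label{eq:chain}\\
|\ell_t(\psi)|&\le|\dot\mu|(t)\Bigl(\int\frac{|\nabla\psi|^2}{b_t[\mu_t]}\dd\mu_t\Bigr)^{1/2}.\label{eq:dual}
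\end{align}
If $(\mu,v)\in\CE$, then for a.e.\ $t$ we have $\ell_t(\psi)=\int\langle\nabla\psi,v_t\rangle\dd\mu_t$ for all $\psi\in C^1(\Sp)$.
\end{lemma}

\begin{proof}
Absolute continuity of the energy follows from Lemma \ref{lem:coef}. Fix a countable dense subset of $C^1(\Sp)$. For a.e.\ $t$, the energy is differentiable at $t$, $|\dot\mu|(t)$ is finite, and $\ell_t(\psi)$ exists for every $\psi$ in this subset. Fix such a $t$. The linear functionals $\ell_t^h(\psi):=h^{-1}\int\psi\dd(\mu_{t+h}-\mu_t)$ stay bounded on $C^1(\Sp)$ as $h\to0$, and they converge on a dense set. Hence $\ell_t$ exists on all of $C^1(\Sp)$, and $\ell_t^h(\psi_h)\to\ell_t(\psi)$ whenever $\psi_h\to\psi$ in $C^1$. The last assertion of the lemma follows from \eqref{eq:CE} by the same density.

Since $\E$ is quadratic and $\K$ is symmetric,
\[
\frac{\E(\mu_{t+h},t+h)-\E(\mu_t,t)}h=\ell_t^h\Bigl(\Phi_{t+h}\Bigl[\frac{\mu_t+\mu_{t+h}}2\Bigr]\Bigr)+\frac{\E(\mu_t,t+h)-\E(\mu_t,t)}h .
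\]
The left-hand side converges. The first term on the right tends to $\ell_t(\Phi_t[\mu_t])$, by Lemma \ref{lem:coef}. So the last term converges too, and \eqref{eq:chain} holds.

For \eqref{eq:dual}, join $\mu_t$ to $\mu_{t+h}$ by $(\rho,w)\in\CE(0,1)$ with $L_h:=(\int_0^1\|w_s\|_{\rho_s,t}^2\dd s)^{1/2}\le\ds_t(\mu_t,\mu_{t+h})+h^2$. By \eqref{eq:CE} and Cauchy--Schwarz,
\[
|\ell_t^h(\psi)|\le\frac{L_h}{|h|}\,\sup_{s}\Bigl(\int\frac{|\nabla\psi|^2}{b_t[\rho_s]}\dd\rho_s\Bigr)^{1/2}.
\]
By \ref{F1}, $\sup_s\W(\rho_s,\mu_t)\le L_h/\sqrt c\to0$. Letting $h\to0$ gives \eqref{eq:dual}.
\end{proof}

\section{Gradient flow characterization}\label{sec:main}

\subsection{Solutions as curves of maximal slope}

We begin with the corrected form of \ref{II}.

\begin{thm}\label{thm:slope}
Every $(\mu,v)\in\CE(s,r)$ satisfies, as an identity in $[0,\infty]$,
\begin{equation}\label{eq:square}
\Delta_s^r(\mu)+\frac12\int_s^r\bigl(\|v_t\|_{\mu_t,t}^2+\Sl_t^2(\mu_t)\bigr)\dd t=\frac12\int_s^r\|v_t-\UU_t[\mu_t]\|_{\mu_t,t}^2\dd t .
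\end{equation}
Moreover, $\Sl$ is a strong upper gradient, and an absolutely continuous curve is a curve of maximal slope if and only if it solves \eqref{eq:G}. In that case equality holds in \eqref{eq:EDI}.
\end{thm}

\begin{proof}
By Lemma \ref{lem:chain}, every absolutely continuous curve satisfies $\Delta_s^r(\mu)=\int_s^r\ell_t(\Phi_t[\mu_t])\dd t$. If $(\mu,v)\in\CE(s,r)$, the integrand equals $-\int b_t[\mu_t]\langle\UU_t[\mu_t],v_t\rangle\dd\mu_t$, and expanding the square gives \eqref{eq:square}. The upper gradient property is \eqref{eq:dual} with $\psi=\Phi_t[\mu_t]$.

For the equivalence, consider the quadratic functional
\[
Q_t(\psi):=\frac12|\dot\mu|^2(t)+\ell_t(\psi)+\frac12\int\frac{|\nabla\psi|^2}{b_t[\mu_t]}\dd\mu_t,\qquad\psi\in C^1(\Sp).
\]
It is non-negative by \eqref{eq:dual}, and the left-hand side of \eqref{eq:EDI} is $\int_s^rQ_t(\Phi_t[\mu_t])\dd t$.

If \eqref{eq:EDI} holds, then $Q_t(\Phi_t[\mu_t])=0$ for a.e.\ $t$, so $\Phi_t[\mu_t]$ minimizes $Q_t$. The first variation in the direction $\psi$ vanishes, that is, $\ell_t(\psi)=\int\langle\nabla\psi,\UU_t[\mu_t]\rangle\dd\mu_t$. This is \eqref{eq:G}.

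Conversely, if $\mu$ solves \eqref{eq:G}, then $\ell_t(\Phi_t[\mu_t])=-\Sl_t^2(\mu_t)$. Using $\mu$ itself as a path in \eqref{eq:dist},
\[
|\dot\mu|^2(t)\le\lim_{h\searrow0}\frac1h\int_t^{t+h}\|\UU_q[\mu_q]\|_{\mu_q,t}^2\dd q=\Sl_t^2(\mu_t).
\]
Hence $Q_t(\Phi_t[\mu_t])\le0$ for a.e.\ $t$. Since $Q_t\ge0$, \eqref{eq:EDI} holds with equality.
\end{proof}

\subsection{Minimizing movements as approximate solutions}

The weights are frozen during one step of the scheme. In the next lemma we therefore take them constant and omit the time index.

\begin{lemma}\label{lem:step}
Let the weights be constant, let $0<h\le T$, and let $\nu^+$ minimize $\E+\ds^2(\nu,\cdot)/(2h)$. Then $\nu$ is joined to $\nu^+$ by some $(\rho,v)\in\CE(0,h)$ with $\int_0^h\|v_s\|^2_{\rho_s}\dd s<\infty$ and
\[
\int_0^h\|v_s-\UU[\rho_s]\|_{L^2(\rho_s)}\dd s\le Ch^2 .
\]
\end{lemma}

\begin{proof}
Choose a path $(\rho,v)$ from $\nu$ to $\nu^+$ whose cost is within $h^3$ of the infimum in \eqref{eq:dist}, and put $R^2:=\int_0^h\|v_s-\UU[\rho_s]\|_{\rho_s}^2\dd s<\infty$. Let $\sigma$ solve \eqref{eq:G} with $\sigma_0=\nu$. Comparing the minimizer $\nu^+=\rho_h$ with $\sigma_h$ gives
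\begin{equation}\label{eq:compare}
2\E(\rho_h)+\int_0^h\|v_s\|_{\rho_s}^2\dd s\le2\E(\sigma_h)+\int_0^h\|\UU[\sigma_s]\|_{\sigma_s}^2\dd s+h^3 .
\end{equation}
By \eqref{eq:square}, the left-hand side is $2\E(\nu)+R^2-\int_0^h\Sl^2(\rho_s)\dd s$, and the right-hand side is $2\E(\nu)-\int_0^h\Sl^2(\sigma_s)\dd s+h^3$. Since $\Sl^2$ is Lipschitz,
\[
R^2\le Ch\sup_s\W(\rho_s,\sigma_s)+h^3 .
\]
On the other hand, \eqref{eq:stab} and Cauchy--Schwarz give
\[
\sup_s\W(\rho_s,\sigma_s)\le C\int_0^h\|v_s-\UU[\rho_s]\|_{L^2(\rho_s)}\dd s\le C\sqrt{h/c}\;R .
\]
Thus $R^2\le Ch^{3/2}R+h^3$, so $R\le Ch^{3/2}$. Inserting this in the last display proves the lemma.
\end{proof}

The corrected form of \ref{I} follows by summing over the steps.

\begin{thm}\label{thm:jko}
Let $u$ be the solution of \eqref{eq:G} with initial datum $u^0\in\PP$. For every partition $\tau$ and every choice of minimizers in \eqref{eq:JKO},
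\[
\sup_{t\in[0,T]}\W(u_\tau(t),u_t)\le C\bigl(|\tau|+\omega(|\tau|)\bigr).
\]
In particular, $u_\tau\to u$ uniformly as $|\tau|\to0$.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:step} to the $k$-th step, with weights $\Theta_{t_k}$ and $h=\tau_k$, and concatenate the paths. We obtain $(\rho,v)\in\CE(0,T)$ with $\rho_{t_k}=u^k$ and
\[
\int_0^T\|v_t-\UU_t[\rho_t]\|_{L^2(\rho_t)}\dd t\le\sum_k\bigl(C\tau_k^2+\tau_k\,\omega(|\tau|)\bigr)\le C\bigl(|\tau|+\omega(|\tau|)\bigr).
\]
Now \eqref{eq:stab} gives the claim at the times $t_k$. It extends to all $t$ because $u$ is $C$-Lipschitz.
\end{proof}

\begin{remark}[Time windows]\label{rem:window}
Suppose that in the $k$-th step the weights in \eqref{eq:dist} run through $[t_{k-1},t_k]$ instead of being frozen. The squared distance then changes by a factor between $(1+\delta)^{-1}$ and $1+\delta$, where $\delta:=\omega(|\tau|)/c\le1$ for fine partitions. Comparing $\nu^+$ with $\nu$ shows $\ds(\nu,\nu^+)\le Ch$, because $\E$ is Lipschitz, and also $\ds(\nu,\sigma_h)\le Ch$. So \eqref{eq:compare} holds with an extra term $C\delta h$, and $R\le C(h^{3/2}+\sqrt{\delta h})$. Theorem \ref{thm:jko} remains true with $\sqrt{\omega(|\tau|)}$ in place of $\omega(|\tau|)$.
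\end{remark}

\subsection{Long-time behavior}

The counterpart of \cite[Theorem 4.16]{source} for \eqref{eq:G} is a short consequence. We assume tightness of the weights explicitly, since \ref{K1} restricts only the kernel.

\begin{cor}
Let $u$ solve \eqref{eq:G} on $[0,\infty)$, with $(\Theta_t)_{t\ge0}$ tight and $\sup_r\int_0^r\partial_t\E(u_t,t)\dd t<\infty$. The $\omega$-limit set of $u$ is non-empty. For each of its elements $\varphi$, there is a narrow cluster point $\bar\Theta$ of $\Theta_t$ as $t\to\infty$ such that $\int\DK[\varphi](\cdot,\theta)\dd\bar\Theta(\theta)=0$ $\varphi$-a.e.
\end{cor}

\begin{proof}
The set is non-empty because $\PP$ is compact. Since $\E$ is bounded, \eqref{eq:square} gives $\int_0^\infty\Sl_t^2(u_t)\dd t<\infty$. Let $u_{t_n}\to\varphi$ with $t_n\to\infty$, and put $\varepsilon_n:=\int_{t_n}^{t_n+1}\Sl_t^2(u_t)\dd t\to0$. Pick $s_n\in[t_n,t_n+1]$ with $\Sl_{s_n}^2(u_{s_n})\le\varepsilon_n$. By \ref{F1}, $\W^2(u_{s_n},u_{t_n})\le\varepsilon_n/c$, so $u_{s_n}\to\varphi$. Along a subsequence $\Theta_{s_n}\to\bar\Theta$ narrowly. By Lemma \ref{lem:coef}, the slope of $\varphi$ for the weights $\bar\Theta$ is zero.
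\end{proof}

\section{Consequences for the Transformer PDE}

\subsection{When the two flows coincide}\label{sec:range}

\begin{cor}\label{cor:range}
For given $\K$, $\M$ and $(\Theta_t)$, the following are equivalent:
\begin{enumerate}[label=\upshape(\alph*)]
\item $\CC_t[\mu](x)=0$ for all $t$, $\mu$ and $x$;
\item statement \ref{I} holds;
\item statement \ref{II} holds on every interval $[s,r]\subseteq[0,T]$.
\end{enumerate}
In particular, \ref{I} and \ref{II} hold for one head with time-dependent weights, and for arbitrary heads when $\M$ does not depend on $\theta$.
\end{cor}

\begin{proof}
Under (a) we have $\A=\UU$ and $\GG=\Sl$, so (b) and (c) are Theorems \ref{thm:jko} and \ref{thm:slope}. By \eqref{eq:cov}, (a) holds in the two special cases.

For the converses, it is enough to show that $\CC_s[\nu]$ vanishes on the support of each finitely supported $\nu$, for $s<T$. Indeed, $\CC$ is continuous, and finitely supported measures with an atom at a prescribed point are dense in $\PP$.

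Assume (b), and let $u$ solve \eqref{eq:G} on $[0,T]$ with $u_s=\nu$. By Theorem \ref{thm:jko} it is a limit of the scheme, so it also solves \eqref{eq:T}. Hence $\int\langle\nabla\psi,\CC_t[u_t]\rangle\dd u_t=0$ for a.e.\ $t$, and by continuity for $t=s$. Since $\nabla\psi$ can be prescribed freely at finitely many points, the claim follows.

Assume (c). By \eqref{eq:square}, twice the left-hand side of \eqref{eq:claim} equals
\begin{equation}\label{eq:defect}
\int_s^r\Bigl(\|v_t-\UU_t[\mu_t]\|_{\mu_t,t}^2+\GG_t^2(\mu_t)-\Sl_t^2(\mu_t)\Bigr)\dd t .
\end{equation}
Evaluate this on the solutions of \eqref{eq:G} and of \eqref{eq:T} that equal $\nu$ at time $s$, divide by $r-s$, and let $r\searrow s$. We obtain, respectively,
\[
\GG_s^2(\nu)-\Sl_s^2(\nu)\ge0,\qquad\|\CC_s[\nu]\|_{\nu,s}^2+\GG_s^2(\nu)-\Sl_s^2(\nu)=0 .
\]
Therefore $\|\CC_s[\nu]\|_{\nu,s}=0$.
\end{proof}

\subsection{Counterexamples with softmax attention}\label{sec:counter}

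Take $\alpha=1$, a symmetric matrix $B$, and $\chi\in C_c^\infty(\R)$ equal to $1$ on $[-2,2]$. The kernels
\[
\K(x,y,\theta)=\chi(\theta)e^{\theta\langle x,By\rangle},\qquad\M(x,y,\theta)=e^{\chi(\theta)\theta\langle x,By\rangle}
\]
satisfy all the hypotheses. For $|\theta|\le2$ they describe softmax attention with $D(\theta)=\theta B$. The weights $\Theta$ below are constant in time, so $\partial_t\E=0$.

\begin{prop}\label{prop:counter}
In every dimension $d\ge2$ the following hold.
\begin{enumerate}[label=\upshape(\roman*)]
\item For $B=e_1e_1^\top$ and $\Theta=\frac12(\delta_1+\delta_{-2})$, the energy increases strictly along a solution of \eqref{eq:T}. Whatever distance is used, this solution is neither a limit of minimizing movements for $\E$ nor a curve of maximal slope for $\E$.
\item For $B=e_1e_1^\top$ and $\Theta=\frac12(\delta_1+\delta_{-1})$, inequality \eqref{eq:claim} fails.
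\item For $B=\mathrm{Id}$ and $\Theta=\frac{13}{20}\delta_{\log2}+\frac7{20}\delta_{-\log2}$, equation \eqref{eq:T} has a non-constant periodic solution.
\end{enumerate}
\end{prop}

\begin{proof}
Let $B=e_1e_1^\top$, $p:=x_1^2$ and $\bar\theta:=\int\theta\dd\Theta$, and let $P_x^\perp$ be the projection onto the tangent space at $x$. For a single token,
\[
\A[\delta_x](x)=-\bar\theta\,P_x^\perp Bx,\qquad\nabla\Phi[\delta_x](x)=\Bigl(\int\theta e^{\theta p}\dd\Theta\Bigr)P_x^\perp Bx,\qquad\E(\delta_x)=\frac12\int e^{\theta p}\dd\Theta .
\]
Both equations transport the initial measure by a flow, so a Dirac mass stays a Dirac mass. In (i) and (ii) we start from a point with $p=\frac12$.

(i) Here $\bar\theta=-\frac12$, so \eqref{eq:T} gives $\dot p=p(1-p)>0$. The energy $\frac14(e^p+e^{-2p})$ is strictly increasing in $p$ for $p\ge\frac12$, because $e^{3/2}>2$. On the other hand, $\E$ cannot exceed its initial value along a minimizing movement, a limit of these, or a curve of maximal slope.

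(ii) Here $\bar\theta=0$, so $\GG$ vanishes at every Dirac mass. At the starting point $\nabla\Phi[\delta_x](x)=\sinh(\frac12)P_x^\perp Bx\ne0$, so $\Sl>0$. Along the solution of \eqref{eq:G}, the quantity \eqref{eq:defect} equals $-\int_s^r\Sl^2(\mu_t)\dd t<0$.

(iii) Let $\mu=\frac13\delta_x+\frac23\delta_y$ with $\langle x,y\rangle=0$. Then
\[
\A[\mu](x)=-\Bigl(\int\frac{2\theta}{e^\theta+2}\dd\Theta\Bigr)y,\qquad\A[\mu](y)=-\Bigl(\int\frac{\theta}{2e^\theta+1}\dd\Theta\Bigr)x .
\]
With $\kappa:=\frac9{200}\log2$, the two integrals are
\[
\Bigl(\frac{13}{20}\cdot\frac12-\frac7{20}\cdot\frac45\Bigr)\log2=\kappa,\qquad\Bigl(\frac{13}{20}\cdot\frac15-\frac7{20}\cdot\frac12\Bigr)\log2=-\kappa .
\]
The points $x_t=\cos(\kappa t)e_1-\sin(\kappa t)e_2$ and $y_t=\sin(\kappa t)e_1+\cos(\kappa t)e_2$ stay orthogonal and satisfy $\dot x=-\kappa y$, $\dot y=\kappa x$. Hence $\frac13\delta_{x_t}+\frac23\delta_{y_t}$ solves \eqref{eq:T}.
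\end{proof}

Replacing $\K$ by $-\K$ reverses time and the sign of $\E$. The examples thus persist for the other sign of the value matrix, with (i) restricted to short times.

Example (iii) consists of three tokens and twenty heads. It shows that no other time-independent energy, and no other distance, can restore the theorem. Indeed, the energy--dissipation inequality over one period would force the curve to be constant. The example also contradicts \cite[Theorem 4.16]{source}, with absolute continuity on $[0,\infty)$ understood locally: $\GG^2\ge c\kappa^2>0$ on the whole $\omega$-limit set.

\begin{remark}[Where the original argument fails]
The proofs of Lemma 4.12 and Theorem 4.13 in \cite{source} use the chain rule with the vector $b\int\DK/m\dd\Theta_t$. By \eqref{eq:chain}, the correct vector is $\int\DK\dd\Theta_t$, and the difference is $b\,\CC$. In the proof of Theorem 4.7 there, $\mu\otimes\Theta_t$ is perturbed by a flow whose velocity depends on $\theta$. The perturbed measure is in general no longer a product, so it is not a competitor in \eqref{eq:JKO}.
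\end{remark}

\subsection{Head-wise minimizing movements}\label{sec:headwise}

One can also keep equation \eqref{eq:T} and change the scheme, in the spirit of product formulas for gradient flows \cite{clement}. Let $J_h^\theta(\nu)$ be a minimizer in Lemma \ref{lem:step} for the single head $\delta_\theta$. The functional is jointly continuous on $\PP\times\R^\alpha$ and $\PP$ is compact, so the minimizer can be chosen Borel in $\theta$ \cite[Theorem 18.19]{ab}. Replace \eqref{eq:JKO} by
\begin{equation}\label{eq:headwise}
u^k:=\int J_{\tau_k}^\theta(u^{k-1})\dd\Theta_{t_k}(\theta).
\end{equation}

\begin{thm}
For every $u^0\in\PP$, the interpolations $u_\tau$ of \eqref{eq:headwise} converge uniformly in $\W$, as $|\tau|\to0$, to the solution of \eqref{eq:T} with initial datum $u^0$.
\end{thm}

\begin{proof}
For the weights $\delta_\theta$, the field $\UU[\mu]$ equals $-\DK[\mu](\cdot,\theta)/m_\mu(\cdot,\theta)$. Let $\sigma$ be the corresponding solution starting from $\nu$. Lemma \ref{lem:step} and \eqref{eq:stab} give $\W(J_h^\theta(\nu),\sigma_h)\le Ch^2$. Since $\sigma$ is $C$-Lipschitz, we get $\W(J_h^\theta(\nu),\nu)\le Ch$ and, for $\psi\in C^2(\Sp)$,
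\[
\Bigl|\int\psi\dd\bigl(J_h^\theta(\nu)-\nu\bigr)+h\int\Bigl\langle\nabla\psi,\frac{\DK[\nu](\cdot,\theta)}{m_\nu(\cdot,\theta)}\Bigr\rangle\dd\nu\Bigr|\le C\|\psi\|_{C^2}h^2 .
\]
The constants do not depend on $\theta$. Averaging, and using the convexity of $\W^2$, we obtain $\W(u^k,u^{k-1})\le C\tau_k$ and
\[
\Bigl|\int\psi\dd(u^k-u^{k-1})-\tau_k\int\langle\nabla\psi,\A_{t_k}[u^{k-1}]\rangle\dd u^{k-1}\Bigr|\le C\|\psi\|_{C^2}\tau_k^2 .
\]
By the first bound, the geodesic interpolations of $(u^k)$ are $C$-Lipschitz and lie within $C|\tau|$ of $u_\tau$. By Arzel\`a--Ascoli, every sequence of partitions with $|\tau|\to0$ has a subsequence along which $u_\tau$ converges uniformly to a Lipschitz curve $u$. Summing the second bound and using the uniform continuity of $\A$ gives
\[
\int\psi\dd(u_t-u^0)=\int_0^t\!\!\int\langle\nabla\psi,\A_s[u_s]\rangle\dd u_s\dd s .
\]
This extends to $\psi\in C^1(\Sp)$ by density, so $u$ solves \eqref{eq:T}. The uniqueness in Lemma \ref{lem:stab} gives convergence of the whole family.
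\end{proof}

\section{Conclusions and Future Directions}

The energy and geometry of \cite{source} define a well-posed time-dependent gradient flow, namely \eqref{eq:G}. Both of its variational descriptions follow from an elementary chain rule and a Gr\"onwall estimate. This flow is the Transformer PDE exactly when the covariance \eqref{eq:cov} vanishes. In general the Transformer PDE is only an average of single-head gradient flows, each taken in its own metric, and it can have periodic solutions.

Our periodic orbit uses heads of both signs. We do not know whether periodic orbits exist when all score matrices are positive definite, or whether such models have a Lyapunov function other than $\E$.

\end{document}
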